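\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof of the Gibbs-Bogoliubov inequality on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gibbs-Bogoliubov inequality on the Nishimori line, due to Okuyama and Ohzeki, bounds the quenched pressure of a finite Ising spin glass with independent Gaussian couplings from below by means of a trial model of the same type.
We give a short, self-contained proof for arbitrary lattices and many-body interactions.
A single gauge average, taken before any differentiation, writes the pressure as the integral of the fixed function $Z\log Z$ against a damped heat kernel.
The inequality then follows from two applications of the product rule, valid for every realization of the couplings.
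No replicas, stochastic calculus, or further identities between averaged correlation functions are needed.
\end{abstract}
\maketitle

\section{Introduction}
Variational bounds on the free energy are a basic tool of statistical physics.
The standard one, the Gibbs-Bogoliubov (GB) inequality~\cite{Griffiths,Kuzemsky}, expresses the fact that a convex function lies above its tangent planes.
Okuyama and Ohzeki~\cite{OO} found a quenched version for finite Ising spin glasses with independent Gaussian couplings on the Nishimori line~\cite{Nishimori}.
Its source is the convexity of the pressure $\E[\log Z]$ in the parameters of that line.

The work in proving this convexity is to show that the Hessian is a squared covariance.
Reference~\cite{OO} quotes this fact from Morita, Nishimori, and Contucci~\cite{MNC}, who differentiate a correlation function, integrate by parts, and turn the resulting four terms into a square with a list of gauge identities.
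The convexity is also known in the setting of Gaussian channels.
Payar\'o and Palomar~\cite{PP,PP2} derive it from second-derivative formulas for the entropy in the inverse signal-to-noise ratios, after a change of variables in which singular terms cancel.
Other derivations combine Gaussian integration by parts with the Nishimori identity: see the four-replica computation in Ref.~\cite[Lemma~3.2]{CX} and the recent account in Ref.~\cite[Appendix~B.2]{CCM}.
The squared covariance also arises from the It\^o calculus of stochastic localization~\cite{EM}.

In this paper we obtain the Hessian with almost no computation, by using the gauge symmetry first and differentiating afterwards.
After the gauge average, all the parameters sit in a heat kernel, and differentiating in the parameter of an interaction $A$ amounts to applying $\frac12D_A$ to the integrand.
Here $D_A=\partial_A^2-1$, and $\partial_A$ is the derivative in the coupling of $A$.
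This operator annihilates $Z$, and the entire calculation is
\begin{equation*}
Z\log Z\ \overset{D_A}{\longmapsto}\ Z\bigl(1+\langle S_A\rangle^2\bigr)\ \overset{D_B}{\longmapsto}\ 2Z\bigl(\langle S_AS_B\rangle-\langle S_A\rangle\langle S_B\rangle\bigr)^2 .
\end{equation*}
The middle expression gives the linear term of the GB inequality, and the last gives convexity.

The theorems, the Hessian formula, and the passage from convexity to the inequality belong to the works cited above; our contribution is the shorter derivation.
Its ingredients also have precedents.
Writing the pressure as an entropy by gauge averaging is due to Nishimori~\cite{Nishimori2}.
Differentiating an entropy twice along a heat flow is the method of Bakry and \'Emery~\cite{BE}, used in information theory by Villani~\cite{Villani} and Ledoux~\cite{Ledoux}.
The second arrow is an elementary counterpart of the martingale property of the posterior mean in stochastic localization.

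Section II contains the model and the complete proof.
Section III recovers the mean-field bounds of Ref.~\cite{OO}, and Sec.~IV comments on the scope of the argument.

\section{Definitions and results}
Let $\Omega$ be a set of $N<\infty$ sites carrying spins $S_i=\pm1$, and put $S_A=\prod_{i\in A}S_i$ for $A\subset\Omega$.
The partition function is
\begin{equation}
Z=\Tr\exp\Bigl(\sum_{A\subset\Omega}h_AS_A\Bigr),\qquad h_A=\beta_AJ_A,
\end{equation}
where $\Tr$ is the sum over the $2^N$ spin configurations, and the $J_A$ are independent Gaussian variables with means $J_{A0}$ and variances $\sigma_A^2$.
The Nishimori line is defined by $\beta_A=J_{A0}/\sigma_A^2$ for every $A$.
There the mean and the variance of $h_A$ both equal $x_A=\beta_A^2\sigma_A^2$, so that
\begin{equation}
h_A=x_A+\sqrt{x_A}\,g_A \label{h}
\end{equation}
with independent standard Gaussian variables $g_A$.
A model is thus specified by a vector $x=\{x_A\}$ with nonnegative entries.
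An absent interaction has $x_A=0$, and independent couplings to the same product $S_A$ are merged by adding their parameters.

We write $\langle\cdots\rangle$ for the thermal average, $\E$ for the average over the couplings, and $P(x)=\E[\log Z]$ for the pressure.
We regard $Z$ and
\begin{equation}
m_A=\langle S_A\rangle,\qquad C_{AB}=\langle S_AS_B\rangle-\langle S_A\rangle\langle S_B\rangle
\end{equation}
as functions of $h=\{h_A\}$.
With $\partial_A=\partial/\partial h_A$, we have
\begin{equation}
\partial_AZ=Zm_A,\qquad \partial_Bm_A=C_{AB},\qquad \partial_A^2Z=Z, \label{basic}
\end{equation}
the last because $S_A^2=1$.
By Eq.~(\ref{h}) and dominated convergence, $P(x)$, $\E[m_A]$, and $\E[C_{AB}^2]$ are continuous in $x$, including where some $x_A$ vanish.

\begin{theorem}[convexity~\cite{OO}]
The pressure $P$ is convex on the set of all $x$ with nonnegative entries.
Where all entries are positive, $\partial P/\partial x_A=\frac12(1+\E[m_A])$.
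\end{theorem}

\begin{proof}
By continuity we may assume that every $x_A$ is positive.
The density of $h$ is then $2^Ne^{\sum_Ah_A}\rho_x(h)$, where
\begin{equation}
\rho_x(h)=2^{-N}\prod_{A\subset\Omega}\frac{1}{\sqrt{2\pi x_A}}\exp\Bigl(-\frac{h_A^2}{2x_A}-\frac{x_A}{2}\Bigr).
\end{equation}
For $\tau\in\{\pm1\}^\Omega$, the substitution $h_A\to\tau_Ah_A$ leaves $\rho_x$ and $Z$ unchanged and multiplies $m_A$ by $\tau_A=\prod_{i\in A}\tau_i$, as one sees by relabeling $S_i\to\tau_iS_i$ in the trace.
Make this substitution in the integral defining $\E$ and average over $\tau$.
Since $\sum_\tau e^{\sum_Bh_B\tau_B}=Z$ and $\sum_\tau\tau_Ae^{\sum_Bh_B\tau_B}=Zm_A$, we get
\begin{equation}
P(x)=\int\rho_x\,Z\log Z\,dh,\qquad 1+\E[m_A]=\int\rho_x\,Z(1+m_A^2)\,dh. \label{gauge}
\end{equation}

In these integrals only $\rho_x$ depends on $x$.
It solves the damped heat equation $\partial\rho_x/\partial x_A=\frac12D_A\rho_x$ with $D_A=\partial_A^2-1$, so integration by parts gives
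\begin{equation}
\frac{\partial}{\partial x_A}\int\rho_x\,G\,dh=\frac12\int\rho_x\,D_AG\,dh \label{heat}
\end{equation}
for $G=Z\log Z$ and for each $G=Z(1+m_B^2)$.
These functions and their derivatives grow at most exponentially in $h$, which justifies differentiating under the integral and excludes boundary terms.

By Eq.~(\ref{basic}), $D_B$ annihilates $Z$, and hence also $Zm_A=\partial_AZ$.
The product rule therefore gives, for every $h$,
\begin{align}
D_A(Z\log Z)&=(D_AZ)\log Z+\partial_A^2Z+(\partial_AZ)^2/Z=Z(1+m_A^2), \label{first}\\
D_B(Zm_A^2)&=2m_AD_B(Zm_A)-m_A^2D_BZ+2Z(\partial_Bm_A)^2=2ZC_{AB}^2. \label{second}
\end{align}
Applying Eq.~(\ref{heat}) twice to the first integral in Eq.~(\ref{gauge}), we obtain
\begin{equation}
\frac{\partial P}{\partial x_A}=\frac12\bigl(1+\E[m_A]\bigr),\qquad
\frac{\partial^2P}{\partial x_A\partial x_B}=\frac12\int\rho_x\,Z\,C_{AB}^2\,dh. \label{hessian}
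\end{equation}
The covariance matrix $C$ is positive semidefinite.
Hence, for any real vector $v$ and $V=\mathrm{diag}(v_A)$,
\begin{equation}
\sum_{A,B}v_Av_BC_{AB}^2=\tr\bigl[(C^{1/2}VC^{1/2})^2\bigr]\ge0
\end{equation}
(a case of Schur's product theorem), and $P$ is convex.
\end{proof}

To compare two models with interactions inside finite sets $\Omega_1$ and $\Omega_0$, we take both traces over the spins of $\Omega=\Omega_0\cup\Omega_1$, as is implicit in Ref.~\cite{OO}.

\begin{theorem}[Gibbs-Bogoliubov inequality on the Nishimori line~\cite{OO}]
Let $Z_1$ and $Z_0$ be the partition functions of two models as above, with arbitrary nonnegative parameters $\{x_A\}_{A\subset\Omega_1}$ and $\{y_B\}_{B\subset\Omega_0}$.
Let $\langle\cdots\rangle_0$ be the thermal average for $Z_0$.
Then
\begin{equation}
\E[\log Z_1]\ge\E[\log Z_0]+\frac12\sum_{A\subset\Omega_1}x_A\bigl(1+\E[\langle S_A\rangle_0]\bigr)-\frac12\sum_{B\subset\Omega_0}y_B\bigl(1+\E[\langle S_B\rangle_0]\bigr). \label{GB}
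\end{equation}
\end{theorem}

\begin{proof}
Extend $x$ and $y$ by zero to all subsets of $\Omega$.
For a vector $y$ with positive entries, Theorem 1 gives the tangent-plane inequality
\begin{equation}
P(x)\ge P(y)+\frac12\sum_{A\subset\Omega}(x_A-y_A)\bigl(1+\E[\langle S_A\rangle_0]\bigr).
\end{equation}
The right-hand side is continuous in $y$, so this holds for all $y$ with nonnegative entries.
This is Eq.~(\ref{GB}).
\end{proof}

\begin{remark}
Since $C_{AB}^2$ is gauge invariant, the integral in Eq.~(\ref{hessian}) equals $\E[C_{AB}^2]$.
By Taylor's formula and continuity, the left-hand side of Eq.~(\ref{GB}) exceeds the right-hand side by exactly
\begin{equation}
\frac12\int_0^1(1-t)\,\E_t\Bigl[\tr\bigl[(C^{1/2}VC^{1/2})^2\bigr]\Bigr]dt,
\end{equation}
where $V=\mathrm{diag}(x_A-y_A)$ and $\E_t$ refers to the parameters $(1-t)y+tx$.
\end{remark}

\section{Examples}
The bounds in this section appear in Ref.~\cite{OO} and are included for illustration.
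As the trial model we take independent spins in a random field, with parameter $s\ge0$ at each site.
For a standard Gaussian variable $g$, put
\begin{equation}
\psi(s)=\E[\log2\cosh(s+\sqrt s\,g)],\qquad \mu(s)=\E[\tanh(s+\sqrt s\,g)].
\end{equation}
Then $\E[\langle S_A\rangle_0]=\mu(s)^{|A|}$, and Eq.~(\ref{GB}) becomes
\begin{equation}
\frac{P(x)}N\ge\psi(s)-\frac s2\bigl(1+\mu(s)\bigr)+\frac1{2N}\sum_{A\subset\Omega}x_A\bigl(1+\mu(s)^{|A|}\bigr). \label{RF}
\end{equation}

\subsection{Mean-field approximation}
Consider a graph in which every site has $z$ neighbors, with $x_A=\beta^2$ on each of its $zN/2$ bonds and no other interaction.
For any solution $q\ge0$ of $q=\mu(z\beta^2q)$, the choice $s=z\beta^2q$ in Eq.~(\ref{RF}) gives
\begin{equation}
\frac PN\ge\psi(z\beta^2q)+\frac{z\beta^2}4\bigl(1-2q-q^2\bigr).
\end{equation}

\subsection{Mean-field models}
Fix an integer $p\ge2$.
The $p$-spin model in a random field has $x_A=\beta^2p!/(2N^{p-1})$ for $|A|=p$ and $x_{\{i\}}=b\ge0$; the case $p=2$ is the Sherrington-Kirkpatrick model.
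Let $q\ge0$ solve $q=\mu(s)$ with $s=b+p\beta^2q^{p-1}/2$.
Since $p!\binom Np/N^p\to1$, Eq.~(\ref{RF}) gives
\begin{equation}
\liminf_{N\to\infty}\frac PN\ge\psi(s)+\frac{\beta^2}4\bigl(1-pq^{p-1}-(p-1)q^p\bigr).
\end{equation}
This is the replica-symmetric lower bound; see Ref.~\cite{KM} for earlier work on it and on the matching upper bound.

\section{Discussions}
We have reduced the GB inequality on the Nishimori line, for finite Ising systems with independent Gaussian couplings, to the two pointwise identities (\ref{first}) and (\ref{second}).
The Nishimori condition is used once, to produce the weight $Z$ in Eq.~(\ref{gauge}).
With this weight in place, the square in Eq.~(\ref{second}) is present for each realization of the couplings, and does not have to be assembled from averaged correlation functions.

The Gaussian law enters through the heat equation (\ref{heat}), and we make no claim for other randomness such as the $\pm J$ model.
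Some restriction on the noise is to be expected, since the corresponding concavity of the mutual information fails for certain non-Gaussian channels~\cite{KiM}.

\end{document}
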